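# Limits of eigenvector smoothing with a data-driven number of communities

Claude

*Autonomous unpublished manuscript*

Eigenvector smoothing for dynamic networks is known to converge when the number of communities is fixed and the smoothing level α is small. The full method, PisCES, reselects that number by an eigengap rule at every iteration and has lacked a convergence theory. We show that weak smoothing does not supply one. For every 0 < α < 1/2 and every sufficiently small fixed gap threshold, PisCES simulates cellular automata on suitably designed block models whose communities never change, and deciding whether it converges is PSPACE-hard. If the threshold is instead calibrated to the noise, then in the dense simulation model for which the method was proposed, any fixed α inflates the selected order from K to at least TK over T periods. We then ask which rules could do better. Among semialgebraic rules that are invariant under shifts or scalings and keep between one and half of the eigenvectors, fixed points exist for almost all positive definite inputs only if the rule agrees almost everywhere with a generalization of Kaiser's criterion. For such Kaiser rules, alternating updates converge for every α and almost every input.

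community detection | dynamic networks | model order selection | computational lower bounds

Spectral clustering of a noisy network can be improved by borrowing information from networks observed just before and after it. Building on evolutionary spectral clustering (1), Liu et al. (2) do this by repeatedly recomputing the leading eigenvectors of each period, after adding α times the current projections of its neighbors. When the number of communities K is known and α < 1/(4√2 + 2), they prove that their basic iteration reaches the global optimum of a smoothing objective.

In applications K is unknown and may change. Their full method, persistent communities by eigenvector smoothing (PisCES), therefore chooses the model order afresh within each update. They describe this iteration as a heuristic without a convergence theorem, and suggest that other selection rules could replace theirs. The later theory that we know of also fixes the orders. Huang et al. (3) extend the contraction argument to multilayer networks with a common K and leave varying K to future work. Kim and Baek (4) bound misclassification for a directed version whose ranks are set before smoothing.

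Here we examine how far the fixed-order guarantee can be extended. We construct networks on which PisCES performs arbitrary space-bounded computation, however small α is. We also show that calibrating the threshold to the noise causes a different failure. Finally, within a broad class of selection rules, we identify exactly those for which fixed points exist generically, and prove convergence for them.

Several ideas have precedents elsewhere. Roughgarden and Wang (5) show that predicting the output of the K-means method is PSPACE-complete, although that method always terminates. Our positive result uses a potential function of the kind known for symmetric threshold networks (6), potential games (7), and self-consistent field iterations (8). The last step of our classification adapts the convexity argument behind characterizations in mechanism design (9, 10).

> **Significance**
>
> Iterative spectral methods often reestimate the number of clusters as they run. For eigenvector smoothing of dynamic networks, this step can destroy convergence under arbitrarily weak smoothing. Rules based on eigengaps, eigenvalue ratios, or explained variance all admit open sets of matrix inputs with no self-consistent answer. Comparing each eigenvalue with a fixed level, or with the average eigenvalue, always admits one.

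## Methods

**The PisCES Iteration.** Let $A_1,\dots,A_T$, with $T\ge2$, be adjacency matrices on $n$ nodes, and let $L_t=D_t^{-1/2}A_tD_t^{-1/2}$ be their degree-normalized versions. The *inputs* are $H_t=|L_t|=(L_t^2)^{1/2}$. We also consider general positive semidefinite inputs.

For a matrix $M$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$, let $\Pi_k(M)$ be the projection onto $k$ leading eigenvectors. A *rule* $\kappa$ maps the spectrum to an order, and $\Pi(M)=\Pi_{\kappa(M)}(M)$. Write $s\sim t$ if $s=t\pm1$ and $1\le s\le T$. PisCES starts from $X_t^0=\Pi(H_t)$ and iterates

$$X_t^{\ell+1}=\Pi\big(M_t(X^\ell)\big),\qquad M_t(X)=H_t+\alpha\sum_{s\sim t}X_s. \tag{1}$$

A *fixed point* satisfies $X_t=\Pi(M_t(X))$ for all $t$, for some choice of eigenvectors if eigenvalues tie. The *alternating* version updates all odd periods, then all even periods, and repeats.

**Model Order Rules.** The *eigengap rule* of ref. 2 is

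$$\kappa(M)=\min\{k:\lambda_i-\lambda_{i+1}<\delta\text{ for all }i>k\}. \tag{2}$$

It cuts the spectrum at the last gap of width at least $\delta$. One calibration proposed there takes $\delta$ to be a quantile of the largest noise gap in an Erdős–Rényi graph of matching density. For dense networks this gives $\delta=O(n^{-1/2})$, because all noise eigenvalues obey that bound.

We call $\kappa$ a *Kaiser rule* if there are a set of orders $\mathcal K$ and real constants $\beta$ and $c_k$ such that $\kappa(M)$ is the largest maximizer of

$$\lambda_1+\dots+\lambda_k-\beta k\operatorname{tr}M-c_k,\qquad k\in\mathcal K. \tag{3}$$

Special cases are a fixed order, a hard threshold $\tau$ ($\beta=0$, $c_k=k\tau$), and Kaiser's criterion (11) of keeping the eigenvalues that reach the average ($\beta=1/n$, $c_k=0$).

**Block Models.** Given labels $z_t\in[K]^n$, degree parameters $\psi_t$, and connectivity matrices $B^{(t)}$, edges are drawn independently with

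$$[A_t]_{ij}\sim\text{Bernoulli}\big(\psi_{ti}\psi_{tj}B^{(t)}_{z_{ti}z_{tj}}\big),\qquad i<j. \tag{4}$$

In the *simulation model* of ref. 2, each label is redrawn uniformly with probability $r$ in each period. Also $\psi_t=1/2+\pi_t/n$, for independent uniform permutations $\pi_t$. The matrix $B^{(t)}$ has off-diagonal entries $p_{\rm out}$ and diagonal entries drawn from $[p^{(1)}_{\rm in},p^{(2)}_{\rm in}]$. We take the initial labels to be independent and uniform, and assume $0<p_{\rm out}<p^{(1)}_{\rm in}\le p^{(2)}_{\rm in}\le4/9$, so that Eq. 4 defines probabilities.

## Results

**A Fixed Threshold Permits Arbitrary Computation.** A *chain automaton* with $q$ symbols consists of maps $\varphi_t:[q]^2\to[q]$ for $t=1,\dots,T$, where $\varphi_1$ ignores its first argument and $\varphi_T$ its second. Its run is

$$x_t^0=1,\qquad x_t^{\ell+1}=\varphi_t(x^\ell_{t-1},x^\ell_{t+1}).$$

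The next two statements are proved in *SI Appendix*, section S1.

**Theorem 1.** *Let $0<\alpha<1/2$, $q\ge2$, and $0<\delta\le(1-2\alpha)/(6q^2+12)$. There are $K$, $n_0$, and $c>0$, depending only on $\alpha,\delta,q$, with the following property. For every chain automaton with $q$ symbols there are positive definite matrices $B^{(t)}\in(0,1)^{K\times K}$ and decoding maps $d_t$ as follows. Let $n\ge n_0$ be a multiple of $K$, and draw networks from Eq. 4 with $\psi\equiv1$ and $K$ equal communities that never change. With probability at least $1-Te^{-cn}$, PisCES with the eigengap rule satisfies*

$$d_t(\operatorname{rank}X_t^\ell)=x_t^\ell\qquad\text{for all }t\text{ and all }\ell\ge0,$$

*and it converges if and only if the run of the automaton is eventually constant.*

**Corollary 1.** *Let $0<\alpha<1/2$ and use the eigengap rule.*

*(a) If $0<\delta\le(1-2\alpha)/36$, there is a two-period block model on which PisCES fails to converge with probability tending to 1.*

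*(b) There is an absolute constant $\delta_0>0$ such that, if $0<\delta\le\delta_0(1-2\alpha)$, some finite family of simple graphs on a common node set has the following properties. It is PSPACE-hard to decide whether PisCES converges on a given sequence of graphs from the family. On some sequences it converges, but the ranks settle only after $2^{\Omega(T)}$ iterations.*

***Intuition.*** We fill the lower spectrum with closely spaced eigenvalues, apart from a few windows slightly wider than $\delta$. A direction selected by a neighbor slightly raises one eigenvalue. This can push the eigenvalue out of the top of a window or into the bottom. Each window can therefore test for one pair of neighboring symbols, and Eq. 2 acts as a lookup table. Decreasing $\alpha$ only means placing these eigenvalues closer to the window edges.

**A Vanishing Threshold Inflates the Order.** Theorem 1 holds $\delta$ fixed as $n$ grows. With the Erdős–Rényi calibration, failure needs no special construction (*SI Appendix*, section S2).

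**Theorem 2.** *Consider the simulation model with its parameters and $T,K\ge2$ fixed. Use the eigengap rule with thresholds that are uniformly $O(n^{-1/2})$. Let $\alpha=\alpha_n\le1$ satisfy $\alpha_n\sqrt n\to\infty$. The following hold with probability tending to 1.*

*(a) From any initialization, among any $T+1$ consecutive iterates some $X_t^\ell$ has rank at least $TK$. In particular, every fixed point has a period of rank at least $TK$.*

*(b) Let $1\le R_n=o(\alpha_n\sqrt n)$. At any fixed point whose ranks are at most $R_n$, all ranks are equal and $\max_{s,t}\|X_s-X_t\|=o(1)$ in operator norm.*

***Intuition.*** A direction kept by a neighbor enters $M_t$ with weight $\alpha$, far above the noise, so it is kept again. Each period contributes $K$ directions of its own, and these spread to all the other periods.

**Which Rules Admit Fixed Points?** A rule is *semialgebraic* if it is defined by finitely many polynomial inequalities in the eigenvalues. It is *shift invariant* if $\kappa(M+cI)=\kappa(M)$ for all $c>0$, and *scale invariant* if $\kappa(cM)=\kappa(M)$ for all $c>0$. The next two theorems are proved in *SI Appendix*, sections S3 and S4. "Almost every" refers to Lebesgue measure.

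**Theorem 3.** *Let $\kappa$ be a semialgebraic rule with values in $\{1,\dots,\lfloor n/2\rfloor\}$ that is shift invariant or scale invariant. Suppose that it does not agree almost everywhere with a Kaiser rule. Then for some $T\in\{2,3\}$ and every sufficiently small $\alpha>0$, there is a nonempty open set of positive definite inputs with no fixed point. On these inputs, neither Eq. 1 nor its alternating version converges from any initialization.*

**Theorem 4.** *Let $\kappa$ be a Kaiser rule, and let $\alpha>0$ and $T$ be arbitrary.*

*(a) Every positive semidefinite input has a fixed point.*

*(b) For almost every positive definite input and every initialization, the alternating iteration converges to a fixed point. Under Eq. 1, the sequences $X^{2\ell}$ and $X^{2\ell+1}$ each converge.*

*(c) Any rule that agrees almost everywhere with $\kappa$ has a fixed point for almost every positive definite input.*

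Theorems 3 and 4(c) give an exact characterization within the class of Theorem 3. For $n\ge4$, with orders restricted as stated, the rules that fail include:

- the eigengap rule of Eq. 2;
- the largest-gap rule (12);
- the largest-ratio rule (13);
- retaining a fixed fraction $\vartheta\in(1/n,1)$ of the trace.

***Intuition.*** Under a Kaiser rule, the effect of period $s$ on the score of period $t$ equals the reverse effect, so all periods improve one objective. Under the other rules, two periods can be made to influence each other with opposite signs, or one period can be made to oppose itself. No choice of orders is then self-consistent.

## Discussion

The fixed-order guarantee of ref. 2 cannot be extended to the eigengap rule by lowering α. Changing the rule is inexpensive. Suppose, for example, that a hard threshold satisfies $\lambda_{K+1}(H_t)+2\alpha<\tau\le\lambda_K(H_t)$ for all $t$. By Weyl's inequality every iterate then has rank $K$, so the inflation in Theorem 2 does not occur.

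Our results have limits. Theorem 1 is a worst-case construction with $K$ of order $q^2+1/\delta$. Theorem 2 concerns dense networks and does not exclude good behavior when $\alpha=O(n^{-1/2})$, which cross-validation might select. The inputs in Theorem 3 need not come from graphs. To apply Theorem 4(b) to graphs, one should first add an arbitrarily small positive definite perturbation drawn from a density, and the limit need not be a global optimum. We draw no conclusion about the gene expression analysis in ref. 2, which uses a different null model.

# SI Appendix

Throughout, $\|\cdot\|$ is the operator norm. We use two standard bounds.

- For an adjacency matrix with independent edges, $\|A-\mathbb EA\|\le C(\sqrt n+u)$ with probability at least $1-4e^{-u^2}$, where $C$ is absolute (14).
- For positive semidefinite $P$ and $Q$, $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}$ (15).

## S1. Proofs of Theorem 1 and Corollary 1

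We construct inputs on which the simulation is exact, show that errors do not accumulate, and then sample the networks.

**Windows.** Put $m=q^2$, $g=(1-2\alpha)/3$, and

$$y_j=1-g-2\delta(j+1),\qquad 0\le j\le m+1.$$

The bound on $\delta$ gives $y_{m+1}\ge2\alpha+g$. Let $\varepsilon>0$ be small, and put $\eta=(\alpha/2)\sin^2\varepsilon$. For $0\le j\le m$, *window* $j$ is the open interval $(y_j,\,y_j+\delta+\eta)$.

For each $t$, label windows $1,\dots,m$ bijectively by pairs $(a_{t-1},a_{t+1})\in[q]^2$. Choose the labeling so that the value $o_t(j)$ of $\varphi_t$ on the label of window $j$ is nondecreasing in $j$. Set $o_t(0)=1$ and $o_t(m+1)=q+1$. For $a\in[q+1]$, define $b_t(a)=y_i+3\delta/2$, where $i$ is the least index with $o_t(i)\ge a$. Then

$$b_t(a)>y_j\iff o_t(j)\ge a\qquad(0\le j\le m). \tag{S1}$$

**Vectors.** Each period owns a set of unit vectors, and each vector has a *level*. There are two kinds.

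- *Rungs.* Period $t$ owns one rung at each of the levels $y_j$ and $y_j+\delta+\eta$, for $0\le j\le m$. It also owns one at each positive multiple of $\delta/2$ below $y_m$.
- *Wires.* A wire is a pair of partner vectors: a *probe* owned by $t$ and a *readout* owned by a neighbor $s$. There are two wires for each $t$, each $s\sim t$, and each window $j\ge1$ of $t$. Let $a_s$ be the entry of the window's label that refers to $s$. The *upper* wire has probe level $y_j+\delta-\eta$ and readout level $b_s(a_s)$. The *lower* wire has probe level $y_j$ and readout level $b_s(a_s+1)$.

All wire levels lie in $[2\alpha+g,1-g]$.

A *unit* is a copy of $\mathbb R^4$, in which we distinguish

$$h_0=\tfrac12(1,1,1,1),\qquad h_1=\tfrac12(1,1,-1,-1),\qquad h_2=\tfrac12(1,-1,1,-1).$$

Form $\mathbb R^K$ as the direct sum of four equal banks of units. Bank $t\bmod4$ provides a separate unit for each rung of $t$ and for each of the $4m$ wires between $t$ and $t+1$. Thus $K$ depends only on $\alpha,\delta,q$.

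A rung is the vector $h_1$ of its unit. In a wire, the earlier period owns $h_1$ and the later period owns $h_2\cos\varepsilon+h_1\sin\varepsilon$. Let $F$ be the span of the vectors $h_0$ of all units, with projection $P_F$, and define

$$H_t^\varepsilon=P_F+\sum_{v\text{ owned by }t}\operatorname{level}(v)\,vv^\top .$$

A period owns at most one vector in each unit. Hence $H_t^\varepsilon$ has norm 1 and row sums 1, and its entries lie in $[0,1/2]$ once $(1-g)(1+\varepsilon)^2\le1$. We also regard it as an operator on $\mathbb R^n$, by identifying $\mathbb R^K$ isometrically with the vectors that are constant on communities and extending by zero.

**Lemma S1.** *For small $\varepsilon$, the PisCES iterates for the inputs $H_t^\varepsilon$ are*

$$Y_t^\ell=P_F+\sum_{\substack{v\text{ owned by }t\\ \operatorname{level}(v)>y_j}}\tilde v\tilde v^\top,\qquad j=j_t^\ell\in\{0,\dots,m\},$$

*where $o_t(j_t^\ell)=x_t^\ell$. For a rung, $\tilde v=v$. For a wire vector, $\tilde v$ is $v$ rotated toward its partner by an angle in $[0,\alpha\varepsilon/g]$. The index $j_t^{\ell+1}$ depends only on $t$ and the symbols $x_s^\ell$ with $s\sim t$.*

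*Proof.* Take $\varepsilon$ small enough that $(1+\alpha/g)^2\varepsilon^2\le\delta/4$. Then $\eta\le\delta/8$.

Consider any nonnegative spectrum that contains the rung levels. Below $y_0$, every gap outside the windows is at most $\delta-\eta$. The same holds inside a window that contains an eigenvalue at distance at least $2\eta$ from both ends. Call such a window *blocked*. If each window is empty or blocked, and some window is empty, then Eq. 2 cuts at the lowest empty window, and

$$\text{the gap at the cut is }\delta+\eta\text{, and all later gaps are at most }\delta-\eta. \tag{S2}$$

In $H_t^\varepsilon$, window 0 is empty and every other window is blocked by an upper probe. So the claim holds at $\ell=0$, with $j_t^0=0$.

Assume the claim at step $\ell$, and consider $M_t(Y^\ell)$. On $F$ it has eigenvalue $1+\alpha$ or $1+2\alpha$. Outside $F$, the projection $Y^\ell_{t-1}$ uses banks $t-2$ and $t-1$, while $Y^\ell_{t+1}$ uses banks $t$ and $t+1$. These four banks are distinct. The rungs of $t$ therefore keep their levels, and units in which $t$ owns nothing contribute only the eigenvalues $0$ and $\alpha$ outside $F$.

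Let $v$ be a wire vector of $t$, with level $a$. If its partner is not selected by the neighbor, then $v$ remains an eigenvector with eigenvalue $a$. Otherwise, $M_t$ acts on the plane of the wire as $avv^\top+\alpha uu^\top$. Here the angle between $u$ and $v$ is $\pi/2-\omega$, with $\varepsilon\le\omega\le(1+\alpha/g)\varepsilon$. The trace and determinant show that the two eigenvalues are $a+e$ and $\alpha-e$, where

$$0\le e\le\alpha,\qquad e(a-\alpha+e)=a\alpha\sin^2\omega .$$

Since $a-\alpha\ge\alpha+g$ and $a\le1$, it follows that

$$2\eta\le e\le\omega^2\le\delta/4 .$$

The top eigenvector is $v$ rotated toward $u$ by an angle $\gamma$ with $\tan2\gamma=\alpha\sin2\omega/(a-\alpha\cos2\omega)$. Hence

$$0\le\gamma\le\frac{\alpha\omega}{\alpha+g}\le\frac{\alpha\varepsilon}{g}.$$

Thus a wire level rises, by between $2\eta$ and $\delta/4$, exactly when its partner is selected. Readouts lie outside all windows in either case. An upper probe blocks its window unless it rises, in which case it lies in no window. A lower probe blocks its window if it rises, and otherwise lies in no window.

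By Eq. S1, window $j\ge1$ is therefore empty exactly when $a_s\le x_s^\ell<a_s+1$ for each $s\sim t$, and it is blocked otherwise. At least one label matches, and every matching window has $o_t(j)=x_t^{\ell+1}$. Cutting at the lowest of them selects $F$ and the eigenvectors that arise from levels above $y_j$. This proves the claim at step $\ell+1$. ∎

The rank $k_t(j)$ of the projection in Lemma S1 is strictly increasing in $j$. We can therefore define the decoding maps by $d_t(k_t(j))=o_t(j)$.

**Stability.** The gap at the cut may be much smaller than $\alpha$, so a general eigenvector perturbation bound would allow errors to grow. We instead use the structure of the construction at $\varepsilon=\eta=0$.

Write $H_t^0$ for the input and $P_t(j)$ for the projection of Lemma S1 in that limit. Let $E_t$ be the span of the vectors $h_1$ in bank $t$ and $h_2$ in bank $t-1$, with indices modulo 4. Then $\mathbb R^n$ is the orthogonal sum of $F$, the four spaces $E_t$, and a remainder. Let $\|\Delta\|_*$ be the largest Frobenius norm among the 36 resulting blocks of $\Delta$, so that $\|\Delta\|_*\le\|\Delta\|_F\le6\|\Delta\|_*$.

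**Lemma S2.** *There are $\rho>0$, $\theta<1$, and $C$, depending only on $\alpha,\delta,q$, with the following property. Let $s$ range over any subset of the neighbors of $t$, and let $j,j_s\in\{0,\dots,m\}$. Let $H,H'\succeq0$ be within $\rho$ of $H_t^0$ in operator norm. Let $X_s,X_s'$ be projections within $\rho$ of $P_s(j_s)$ in $\|\cdot\|_*$. Then, for $k=k_t(j)$,*

$$\Big\|\Pi_k\Big(H+\alpha\sum_sX_s\Big)-\Pi_k\Big(H'+\alpha\sum_sX_s'\Big)\Big\|_*\le\theta\max_s\|X_s-X'_s\|_*+C\|H-H'\|.$$

*Proof.* The matrix $M^0=H_t^0+\alpha\sum_sP_s(j_s)$ has no eigenvalue in $(y_j,y_j+\delta)$, and $P_t(j)$ projects onto the eigenvalues above this interval. Integrate over the circle with diameter $[y_j+\delta/2,\,3]$. For $M$ and $M'$ within $\delta/4$ of $M^0$,

$$\Pi_k(M)-\Pi_k(M')=\frac1{2\pi i}\oint(z-M)^{-1}(M-M')(z-M')^{-1}\,dz,$$

and both resolvents have norm at most $4/\delta$. The left side has rank at most $2K$. Changing $H$ to $H'$ therefore costs at most $C\|H-H'\|$, and we may assume $H=H'$.

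Let $\Delta_s=X_s-X'_s$ and $N=\max_s\|\Delta_s\|_*$. Work in an orthonormal basis, adapted to the six subspaces, in which all the $H_t^0$ and $P_t(j)$ are diagonal. Say that a diagonal projection *splits* a pair of basis vectors if it selects exactly one of them.

Replacing both resolvents by that of $M^0$ costs $O(\rho N)$. The resulting linear map multiplies entry $(i,i')$ of $\alpha\sum_s\Delta_s$ by $1/|M^0_{ii}-M^0_{i'i'}|$ if $P_t(j)$ splits the pair, and by zero otherwise.

Since $X_s$ and $X'_s$ are projections, $\Delta_s=X_s\Delta_s+\Delta_sX_s'$. Consequently

$$\|\Delta_s-P_s(j_s)\Delta_s-\Delta_sP_s(j_s)\|_F=O(\rho N).$$

At a further cost of $O(\rho N)$, we may thus discard the entries of $\Delta_s$ that $P_s(j_s)$ does not split.

Now let $i$ be selected by $P_t(j)$, and let $i'$ be unselected. There are two cases.

- Suppose $i\in F$, and let $d\le2$ neighbors be present. The denominator is at least $d\alpha+g$. Blocks involving $F$ therefore have norm at most $d\alpha N/(d\alpha+g)$.
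- Suppose $i\in E_t$. No neighbor selects $i$, so an entry of $\Delta_s$ survives only if $i'\in E_s$ is selected by $P_s(j_s)$. The denominator is then at least $y_m-\alpha\ge\alpha+g$. Only one neighbor contributes to the block $(E_t,E_s)$, so its norm is at most $\alpha N/(\alpha+g)$.

Apart from these blocks and their transposes, all blocks vanish. The total is at most $[2\alpha/(2\alpha+g)+O(\rho)]N$, which proves the lemma for small $\rho$. ∎

**Proof of Theorem 1.** Both $\|H_t^\varepsilon-H_t^0\|$ and $\|Y_t^\ell-P_t(j_t^\ell)\|_*$ are $O(\varepsilon)$, uniformly in $t$, $\ell$, and the automaton. Fix $\varepsilon$ so that they are at most $\rho/2$ and the earlier requirements hold. Then choose $\zeta>0$ so that, with $\zeta'=C\zeta/(1-\theta)$,

$$\zeta,\zeta'\le\rho/2,\qquad \zeta+6\zeta'<\eta/2.$$

Call $A_t$ *good* if $\||L_t|-H_t^\varepsilon\|\le\zeta$.

Suppose that all the networks are good. We claim that $\|X_t^\ell-Y_t^\ell\|_*\le\zeta'$ for all $t$ and $\ell$. If this holds at step $\ell$, then the matrices to which $\Pi$ is next applied in the two runs differ by less than $\eta/2$. By Weyl's inequality and Eq. S2, they receive the same order. Lemma S2 then bounds the new error by $\theta\zeta'+C\zeta=\zeta'$. The initial step is the same, with no neighbor terms. Hence $\operatorname{rank}X_t^\ell=k_t(j_t^\ell)$, which gives the decoding identity.

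If PisCES converges, then its ranks are eventually constant, and so are the symbols. Conversely, if the symbols are eventually constant, then so are the indices $j_t^\ell$. Lemma S2, applied to consecutive iterates with $H=H'$, then gives geometric convergence.

It remains to sample good networks. For small $\xi>0$, set

$$B^{(t)}=(1-2\xi)H_t^\varepsilon+\xi I+\xi\mathbf 1\mathbf 1^\top/K.$$

This matrix is positive definite, with entries in $(0,1)$ and row sums 1. For large $n$, Hoeffding's inequality and the norm bound show that, with probability at least $1-e^{-cn}$, all degrees lie in $(1\pm\xi)n/K$ and $\|A_t-\mathbb EA_t\|\le\xi n/K$. On this event $\|L_t-H_t^\varepsilon\|=O(\xi)$, and so

$$\||L_t|-H_t^\varepsilon\|\le\|L_t^2-(H_t^\varepsilon)^2\|^{1/2}=O(\sqrt\xi).$$

Choose $\xi$ to make this at most $\zeta$, and take a union bound over $t$. ∎

**Proof of Corollary 1.** For (a), take $q=T=2$. Let cell 1 copy cell 2, and let cell 2 take the symbol opposite to that of cell 1. This automaton has no stationary configuration.

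For (b), recall that some fixed deterministic linear bounded automaton decides a PSPACE-complete language (16). Modify it to freeze upon acceptance and to alternate between two states upon rejection. On an input of length $N$, it is a nearest-neighbor cellular automaton with cells $u_1,\dots,u_N$ and blank boundary cells.

Use a chain with $T=2N+1$ and an extra start symbol, numbered 1. Cell $2i$ holds $u_i$, and cell $2i+1$ holds the pair $(u_i,u_{i+1})$.

- An odd cell outputs the start symbol if its neighbors hold it. Otherwise it outputs the pair of their symbols, with a blank for a missing neighbor.
- An even cell outputs the initial value of $u_i$ if its neighbors hold the start symbol. Otherwise it applies the cellular rule to the two pairs that it sees.

The even cells then pass through the configurations of the machine, holding each for two steps. The run is eventually constant exactly when the machine accepts. A binary counter that freezes upon overflow gives the exponential delay in the same way. One absolute constant $q$ serves both machines, and we set $\delta_0=1/(6q^2+12)$.

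Finally, let the window labeling depend only on $\varphi_t$, and assign wires to units by their label, their type (upper or lower), and which end is the probe. Then $H_t^\varepsilon$ depends only on $\varphi_t$, on $t\bmod4$, and on whether $t=1$ or $t=T$. Fix one large $n$ and one good graph for each of these finitely many matrices. Listing the appropriate graphs is a polynomial-time reduction. ∎

## S2. Proof of Theorem 2

**Lemma S3.** *Suppose that $\lambda_{K+1}(|L_t|)\le\sigma$, that the neighbors $X_s$ have rank at most $R$, and that $K+2R<n$. Let $P=\Pi(M_t(X))$ under Eq. 2, and put $e=\sigma+(K+2R)\delta$. Then*

$$\|(I-P)L_t\|^2\le e,\qquad\|(I-P)X_s\|^2\le e/\alpha\quad(s\sim t).$$

*Proof.* Weyl's inequality gives $\lambda_{K+2R+1}(M_t)\le\sigma$. All gaps after the cut are less than $\delta$, so the first discarded eigenvalue is at most $e$. Thus $(I-P)M_t(I-P)\preceq eI$. The two bounds follow from $M_t\succeq|L_t|\succeq L_t^2$ and $M_t\succeq\alpha X_s$. ∎

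**Signal directions.** Let $\Omega_t$ be the rank-$K$ matrix of probabilities in Eq. 4, with its diagonal included. Then $\|A_t-\Omega_t\|=O_P(\sqrt n)$, and all degrees are of order $n$ with probability tending to 1. Hence $\lambda_{K+1}(|L_t|)=O_P(n^{-1/2})$. By concentration of the degrees, $\|L_t-\bar L_t\|=o_P(1)$, where $\bar L_t$ is the degree-normalized version of $\Omega_t$.

Define $f_{tk}(i)=\sqrt{\psi_{ti}}\,\mathbf 1\{z_{ti}=k\}$, and let $G_t$ have columns $f_{t1},\dots,f_{tK}$. Row $i$ of $\Omega_t$ sums to $\psi_{ti}$ times a quantity of order $n$ that depends only on $z_{ti}$. Also $B^{(t)}\succeq(p^{(1)}_{\rm in}-p_{\rm out})I$. Therefore $\bar L_t=G_t\tilde B_tG_t^\top$, with $\tilde B_t\succeq(c/n)I$ for a constant $c>0$.

The columns of $G_t$ are orthogonal, and with probability tending to 1 their squared norms are of order $n$. So $\bar L_t$ has range $\operatorname{span}_k f_{tk}$, and its nonzero eigenvalues are bounded away from zero. Uniformly over projections $P$, it follows that

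$$n^{-1/2}\|(I-P)f_{tk}\|\le C\|(I-P)L_t\|+o_P(1). \tag{S3}$$

Let $\mu_n$ and $v_n$ be the mean and variance of the entries of $\sqrt{\psi_t}$. They are deterministic, and $v_n\to v>0$. Put $f^*_{tk}(i)=(\sqrt{\psi_{ti}}-\mu_n)\mathbf 1\{z_{ti}=k\}$. We claim that

$$n^{-1}\langle f^*_{tk},f_{sk'}\rangle\to(v/K)\,\mathbf 1\{s=t,\ k=k'\}\quad\text{in probability}. \tag{S4}$$

For $s\ne t$, condition on the labels and on $\pi_s$. The left side then has mean zero and variance $O(1/n)$. For $s=t$ and $k\ne k'$, it is zero. The remaining case is the law of large numbers for sampling without replacement.

**Proof of (a).** Suppose that all ranks in iterates $\ell,\dots,\ell+T$ are below $TK$. Lemma S3 applies with $e=O_P(n^{-1/2})$, so both $e$ and $e/\alpha$ tend to zero. By Eq. S3, $\|(I-X_s^{\ell'})f_{sk}\|=o_P(\sqrt n)$ for $\ell<\ell'\le\ell+T$.

For projections $P$ and $P'$,

$$\|(I-P)f\|\le\|(I-P)P'\|\,\|f\|+\|(I-P')f\|.$$

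With Lemma S3, this carries the estimate to an adjacent period in one iteration. Since $|s-t|\le T-1$, we obtain $\|(I-X_t^{\ell+T})f_{sk}\|=o_P(\sqrt n)$ for all $s,t,k$.

By Eq. S4, the $TK$ vectors $X_t^{\ell+T}f_{sk}$ are then linearly independent, which contradicts the assumed rank. All error bounds depend only on the sampled model, so the conclusion is uniform in $\ell$ and in the initialization.

**Proof of (b).** Here $e/\alpha=O_P(R_n/(\alpha_n\sqrt n))=o_P(1)$. At a fixed point, Lemma S3 applies in both directions between adjacent periods. The identity $X_t-X_s=X_t(I-X_s)-(I-X_t)X_s$ gives $\|X_t-X_s\|\le2\sqrt{e/\alpha}$ for $s\sim t$. Summing along the chain gives the bound for all pairs. Projections at distance less than 1 have equal rank. ∎

## S3. Proof of Theorem 3

A constant rule is a Kaiser rule, so we may assume $n\ge4$. Let $\mathcal C=\{\lambda_1>\dots>\lambda_n>0\}$.

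Call $\lambda^*\in\mathcal C$ a *wall point* if there are orders $k<k'$ and a smooth function $f$ near $\lambda^*$ such that $f(\lambda^*)=0$, $w=\nabla f(\lambda^*)\ne0$, and locally $\kappa=k$ on $\{f<0\}$ and $\kappa=k'$ on $\{f>0\}$. Write $S=\{k+1,\dots,k'\}$, and let $\mathbf 1_S$ be its indicator vector.

Say that $\kappa$ *fails* if the conclusion of Theorem 3 holds. We show that a rule that does not fail agrees almost everywhere with a Kaiser rule.

**Step 1: a criterion for failure.** A *switch* is a period with input $O_t\operatorname{diag}(\lambda_t^*+\tau_tw_t)O_t^\top$. Here $\lambda_t^*$ is a wall point with associated $f_t,w_t,S_t$, the matrix $O_t$ is orthogonal, and $\tau_t$ is small. Put

$$W_t=O_t\operatorname{diag}(w_t)O_t^\top,\qquad Q_t=O_t\operatorname{diag}(\mathbf 1_{S_t})O_t^\top.$$

At $\tau_t=0$, the matrix $W_t$ is the gradient of $M\mapsto f_t(\lambda(M))$. The matrix $Q_t$ is the change in the projection when the order rises.

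A *relay* is a period with input $\operatorname{diag}(\mu)$, where $\kappa$ equals a constant $k_0$ near $\mu\in\mathcal C$. Let $\chi$ be the derivative of $\Pi_{k_0}$ at this input. It multiplies entry $(i,j)$ by $1/|\mu_i-\mu_j|$ if exactly one of $i,j$ is at most $k_0$, and by zero otherwise.

Freeze the orders at any values. For small $\alpha$, the equations $X_t=\Pi_{k_t}(M_t(X))$ define a contraction, because the inputs have simple spectra. They have a unique solution, which is smooth in $\alpha$ and in the inputs.

Give any relay the order $k_0$, and give switch $t$ its lower or higher order according to a bit $\sigma_t\in\{0,1\}$. Let $F_t(\sigma)$ be the value of $f_t(\lambda(M_t))$ at the frozen solution. At a switch, $X_s(\sigma)-X_s(0)=\sigma_sQ_s+O(\alpha)$. At a relay, the corresponding difference is $\alpha\chi(\sum_s\sigma_sQ_s)+O(\alpha^2)$. For $\tau=O(\alpha)$, we therefore have

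$$F_t(\sigma)-F_t(0)=\alpha^p\sum_sJ_{ts}\sigma_s+O(\alpha^{p+1})$$

in each of the following layouts.

- For two adjacent switches, $p=1$, $J_{tt}=0$, and $J_{ts}=\operatorname{tr}(W_tQ_s)$ for $s\ne t$.
- For a relay with a switch on one or both sides, $p=2$ and $J_{ts}=\operatorname{tr}(W_t\chi(Q_s))$.

At $\alpha=0$ and $\tau=0$, the Jacobian of $(F_t(0))_t$ with respect to $\tau$ is $\operatorname{diag}(\|w_t\|^2)$. By the implicit function theorem, we can choose $\tau=O(\alpha^p)$ so that $F_t(0)=-\tfrac12\alpha^p\sum_sJ_{ts}$. Then

$$F_t(\sigma)=\alpha^p\Big[\sum_sJ_{ts}\big(\sigma_s-\tfrac12\big)+O(\alpha)\Big].$$

We claim that $\kappa$ fails in either of two cases:

(F1) There is one switch, and $J_{tt}<0$.

(F2) There are two switches, with $J_{ts}J_{st}<0$, $|J_{ts}|>|J_{tt}|$, and $|J_{st}|>|J_{ss}|$.

In case F1, the sign of $F_t$ always calls for the opposite bit. In case F2, one switch calls for equal bits and the other for unequal bits. So for every $\sigma$, some $F_t(\sigma)$ strictly has the wrong sign. This persists on an open set of inputs.

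From that set, remove the inputs for which some frozen solution, with any orders, has $f_t(\lambda(M_t))=0$ at a switch. These are finitely many smooth equations, each with nonzero derivative in $H_t$, so a nonempty open set remains. On it, a fixed point would be a frozen solution that corresponds to some $\sigma$ with all signs correct. Hence there is none.

If either iteration converged, its orders would eventually be constant, and its limit would be a frozen solution. The rule is locally constant at each $M_t$ of that solution, so the limit would be a fixed point. This proves the claim.

**Step 2: the normal of a wall.** We show that, unless $\kappa$ fails, every wall point satisfies

$$w=a\mathbf 1_S+b\mathbf 1\qquad\text{with }a\ge0. \tag{S5}$$

Suppose that $w_i\ne w_j$ for two indices that are both in $S$ or both outside $S$. Choose an index $l$ on the other side. Use the layout switch, relay, switch, with this wall point at both switches.

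Take coordinate vectors $e_0,e_1,e_2$ such that the relay selects $e_0$ but neither $e_1$ nor $e_2$. Let $\gamma_1,\gamma_2>0$ be the multipliers of $\chi$ on the pairs $(e_0,e_1)$ and $(e_0,e_2)$. For a small $\xi>0$, give switch 1 the eigenvectors

$$v_l=e_1\cos\xi+e_0\sin\xi,\qquad v_i,v_j=\frac{e_0\cos\xi-e_1\sin\xi\pm e_2}{\sqrt2}.$$

Use the other coordinate vectors for its remaining eigenvectors. For switch 3, interchange $e_1$ and $e_2$ and replace $\xi$ by $-\xi$.

Off the diagonal, $Q_t$ equals $\pm v_lv_l^\top$, with the same sign at both switches. Put $u=\pm\sin\xi\cos\xi$ with that sign, and put $d=\tfrac12(w_i-w_j)\cos\xi$. The relevant entries are as follows.

| Entry | $Q_1$ | $W_1$ | $Q_3$ | $W_3$ |
|---|---|---|---|---|
| $(e_0,e_1)$ | $u$ | $O(\xi)$ | $0$ | $d$ |
| $(e_0,e_2)$ | $0$ | $d$ | $-u$ | $O(\xi)$ |

Hence $J_{13}=-2\gamma_2du$ and $J_{31}=2\gamma_1du$, while $J_{11}$ and $J_{33}$ are $O(\xi^2)$. For small $\xi$, this is case F2.

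We may therefore assume $w=a\mathbf 1_S+b\mathbf 1$. If $a<0$, use one switch and one relay, and choose $O_1$ so that $\chi(Q_1)\ne0$. Then $J_{11}=a\operatorname{tr}(Q_1\chi(Q_1))<0$, which is case F1. This proves Eq. S5.

**Step 3: all walls share one constant $\beta$.** Assume from now on that $\kappa$ does not fail. Shift invariance gives $w\cdot\mathbf 1=0$, and scale invariance gives $w\cdot\lambda^*=0$. Either condition excludes $a=0$. After rescaling $f$, we can write

$$w=\mathbf 1_S-\beta|S|\mathbf 1,$$

where

$$\beta=\frac1n\quad\text{(shift invariance)},\qquad\beta=\frac{\sum_{i\in S}\lambda_i^*}{|S|\sum_i\lambda^*_i}\quad\text{(scale invariance)}.$$

In both cases $0<\beta<1/|S|$.

Suppose that two wall points have $\beta_1<\beta_2$. Then $0<\beta_1|S_1||S_2|<\min(|S_1|,|S_2|)$. Because $|S_1|+|S_2|\le n$, the overlap $\operatorname{tr}(Q_1Q_2)$ can take any value in $[0,\min(|S_1|,|S_2|)]$. Choose it strictly between $\beta_1|S_1||S_2|$ and $\beta_2|S_1||S_2|$. For two adjacent switches,

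$$J_{12}=\operatorname{tr}(Q_1Q_2)-\beta_1|S_1||S_2|>0,\qquad J_{21}=\operatorname{tr}(Q_1Q_2)-\beta_2|S_1||S_2|<0.$$

This is case F2, a contradiction. So all wall points have the same $\beta$. If there are none, set $\beta=0$.

**Step 4: assembling the walls.** Let $u_k=\mathbf 1_{\{1,\dots,k\}}-\beta k\mathbf 1$, and consider the vector field $V(\lambda)=u_{\kappa(\lambda)}$ on $\mathcal C$. By semialgebraic stratification, the interfaces between open regions with different orders consist of wall points, apart from a set of dimension at most $n-2$.

The Gauss–Green formula shows that the distributional derivative of $V$ is $(u_{k'}-u_k)\nu^\top$ times surface measure on the walls. Here $\nu$ is the unit normal pointing toward the order $k'$. By Step 3, $u_{k'}-u_k$ is a positive multiple of $\nu$. The derivative is therefore symmetric and positive semidefinite. Since $\mathcal C$ is convex, $V=\nabla G$ almost everywhere for some convex function $G$.

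Let $\mathcal K$ be the set of orders taken on sets of positive measure. For $k\in\mathcal K$, put

$$c_k=\sup_{\lambda\in\mathcal C}\,[u_k\cdot\lambda-G(\lambda)].$$

By convexity, the supremum is attained wherever $\nabla G=u_k$. So $u_k\cdot\lambda-c_k\le G(\lambda)$ for all $k\in\mathcal K$ and all $\lambda$, with equality at $k=\kappa(\lambda)$ for almost every $\lambda$. Thus $\kappa$ maximizes Eq. 3 almost everywhere. The vectors $u_k$ are distinct, so ties have measure zero. ∎

**The examples.** Each of the four rules listed after Theorem 4 has a wall between orders 1 and 2. In the order listed, the normals are

$$(0,1,-1,0,\dots),\quad(-1,2,-1,0,\dots),\quad(-\lambda_1^{-1},2\lambda_2^{-1},-\lambda_3^{-1},0,\dots),\quad(\vartheta-1,\vartheta,\vartheta,\dots).$$

For $n\ge4$, none of these is constant outside $S=\{2\}$. Each rule therefore fails by Step 2.

## S4. Proof of Theorem 4

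Let $\mathcal X$ be the compact set of $T$-tuples of projections with ranks in $\mathcal K$. Write $\langle P,Q\rangle_\beta=\operatorname{tr}(PQ)-\beta\operatorname{tr}P\operatorname{tr}Q$, and define

$$\Phi(X)=\sum_{t=1}^T\big[\langle H_t,X_t\rangle_\beta-c_{\operatorname{tr}X_t}\big]+\alpha\sum_{t=1}^{T-1}\langle X_t,X_{t+1}\rangle_\beta .$$

The terms involving $X_t$ sum to $\langle M_t(X),X_t\rangle_\beta-c_{\operatorname{tr}X_t}$. By Ky Fan's maximum principle, their maximum over projections of rank $k$ is the score in Eq. 3. Hence $\Pi(M_t(X))$ maximizes $\Phi$ in the coordinate $X_t$.

**Proof of (a).** Among the global maximizers of $\Phi$, choose one with the largest total rank. Each of its components projects onto leading eigenvectors of $M_t$ and has the largest order that maximizes Eq. 3. It is therefore a fixed point.

**Generic inputs.** A point $X\in\mathcal X$ is critical for $\Phi$ exactly when each $X_t$ commutes with $M_t(X)$. Consider all pairs $(X,M)$ in which $X\in\mathcal X$ and each $M_t$ is a symmetric matrix commuting with $X_t$. They form a manifold whose dimension per period is

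$$k(n-k)+\binom{k+1}2+\binom{n-k+1}2=\binom{n+1}2,$$

whatever the rank $k$. The smooth map

$$(X,M)\mapsto\Big(M_t-\alpha\sum_{s\sim t}X_s\Big)_{t=1}^T$$

thus acts between manifolds of equal dimension. Its fiber over an input $H$ is identified with the compact set of critical points for that input. By Sard's theorem, almost every fiber is discrete, and hence finite.

Now consider the pairs for which some $M_t$ has a repeated eigenvalue or a tie in Eq. 3. They form a null set, because for fixed $X$ the eigenvalues of the two blocks of each $M_t$ have a joint density. The image of this set under the smooth map is also null.

So for almost every input there are finitely many critical points, and at each of them every $M_t$ has a simple spectrum and a unique best order. Call such an input *generic*.

**Proof of (b).** Fix a generic input, and let $Z^0,Z^1,\dots$ be the states of the alternating iteration after each half sweep. From $Z^2$ on, they lie in $\mathcal X$ and $\Phi$ is nondecreasing. The gains therefore tend to zero.

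Each state is optimal in the periods just updated, and the largest possible gain in the other periods is the gain of the next half sweep. By continuity, every limit point is optimal in each coordinate, and so is critical. By genericity there are finitely many limit points. Each is a fixed point at which both half sweeps are continuous.

It follows that $\|Z^{i+1}-Z^i\|\to0$. A sequence in a compact set with vanishing steps and finitely many limit points converges.

The parallel iteration, Eq. 1, consists of two interleaved alternating runs: the values $X_t^\ell$ with $t+\ell$ even, and those with $t+\ell$ odd. Each run converges, so $X^{2\ell}$ and $X^{2\ell+1}$ converge.

**Proof of (c).** Enlarge the null set above by the pairs for which the two rules differ at some $M_t$. For almost every input, the rules then agree at every critical point. In particular, they agree at the fixed point found in (a). ∎
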